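# Robust and Differentially Private Principal Component Scores without Releasing the Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many applications of principal component analysis (PCA), the result that matters is the score plot. Private PCA has concentrated on the directions, whose release is expensive when the dimension $d$ is large. We show that the scores can be released from far fewer samples. Our polynomial-time method produces a public plot under pure differential privacy, and individual scores under joint differential privacy, where each person receives only their own score. Privacy holds for every dataset. Accuracy is proved under a moment condition on spatial signs, a large constant ratio between the retained and discarded eigenvalues, and tuning parameters of the right order. This covers high-dimensional elliptical distributions without moments, with scores defined through spatial ranks, and factor models with non-elliptical factors. The center is unknown, and a small constant fraction of the records may be arbitrary. In a spiked model with spike-to-noise ratio $\lambda$ between a large constant and $\sqrt d$, and for fixed accuracy and privacy budget, $d/\lambda^2$ samples suffice up to logarithmic factors. This many are needed even without privacy. For one Gaussian spike with $1\le\lambda\le\sqrt d$, sample size $n\le d$ and $\delta$ of order $n^{-2}$, the minimax error of jointly private scores is $\min\{1,\sqrt d/(\lambda\varepsilon\sqrt n)\}$, up to logarithmic factors.

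## 1 Introduction

PCA returns two objects: a few directions in $\mathbb R^d$, and the scores of the $n$ observations along them. For high-dimensional data, the scores are often the main output. A well-known example is the plot of Novembre et al. (2008), in which 1,387 individuals, each described by about 200,000 genetic markers, form a map of Europe. Without privacy constraints, scores can be informative even when the directions are estimated inconsistently (Hellton and Thoresen, 2017; Abbe et al., 2022).

Work on PCA under *differential privacy* (DP) has mostly addressed the directions (Dwork et al., 2014; Liu et al., 2022; Asi et al., 2023; Cai et al., 2024). Recent efficient algorithms attain sample sizes nearly linear in $d$ (Düngler and Sanyal, 2026; Ene and Nguyen, 2026; Gu et al., 2026). Kim and Jung (2025) obtained *robustness* to heavy tails and contamination by privatizing a generalized Kendall's tau matrix. They illustrate their method on a 20-dimensional reduction of the European data, and point out that the plotted scores are themselves not private. This leaves a basic question: can the map be released privately when $d$ is much larger than $n$?

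In this paper, we show that it can, provided that the directions are never released. Consider the covariance $I_d+\lambda uu^\top$, with $\lambda$ between a large constant and $\sqrt d$. The table gives sample sizes up to logarithmic factors, for a fixed small error, fixed $\varepsilon$, and $\delta$ a small multiple of $n^{-2}$.

| Output | Privacy | Sample size | Source |
|---|---|---|---|
| Directions | $(\varepsilon,\delta)$-DP | $d^{3/2}/\lambda$ suffices | Kim and Jung (2025) |
| Directions | $(\varepsilon,\delta)$-DP | $d/\sqrt\lambda$ is the minimax order | Cai et al. (2024) |
| Any published scoring rule | $(\varepsilon,\delta)$-DP | $d/\lambda$ is necessary | Theorem 4.1 |
| **Each person's own score** | joint $(\varepsilon,\delta)$-DP | $d/\lambda^2$ **suffices** | Corollary 3.2 |
| **Public score plot** | $\varepsilon$-DP | $d/\lambda^2$ **suffices** | Corollary 3.2 |
| Scores or plot | none | $d/\lambda^2$ is necessary | Section 4 |

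The third row applies to every method that first publishes private directions and then projects onto them. When $\lambda=\sqrt d$, all such methods need order $\sqrt d$ samples, whereas our sample size does not depend on $d$. Our contamination term is also free of the dimension: it is $\sqrt\alpha\log^4(1/\alpha)$ for a corrupted fraction $\alpha$. The corresponding term in the bound of Kim and Jung (2025) is $\alpha d/\lambda$.

We work with the Gram matrix of spatial signs of pairwise differences, after deleting its diagonal. The difficulty is that one record with high leverage can move everybody's score. We therefore *winsorize the leverages*, by rescaling the rows and columns with weights that solve a convex program. We prove that replacing one record then moves the scores of all the others, in total Euclidean norm, by about the statistical error of a single score. This holds for arbitrary data. The same weights also neutralize a constant fraction of outliers.

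The closest work on the privacy model is Aliakbarpour et al. (2024). They separate joint DP from the publication of a private rule in mean estimation and classification problems, where each user needs one coordinate of a common mean. He, Strohmer, Vershynin and Zhu (2023) construct low-dimensional synthetic data through private directions, with an error polynomial in $d$. Ghasemian et al. (2026) study adding Laplace noise to individual scores for population stratification. Node-private methods for graphs (Chen et al., 2024; Marchis et al., 2026) also protect a row and a column of a matrix, with block parameters or communities as their target. To our knowledge, none of these works gives private scores or score plots at the non-private sample size.

Several ingredients have precedents. Deleting the diagonal is standard (Abbe et al., 2022). Cohen et al. (2015) reweight rows to cap leverage scores. Kothari et al. (2022) and Brown et al. (2023) derive privacy from stable weights, the former by strong convexity. Averaging over matchings goes back to Hoeffding (1963). Our lower bounds use the fingerprinting method (Bun et al., 2014; Dwork et al., 2015).

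Section 2 presents the method and its privacy guarantee. Section 3 gives the error bounds and two examples, and Section 4 gives the lower bounds. The proofs are in the appendix.

### 1.1 Preliminaries on differential privacy

Call two laws $P,P'$ *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two datasets that differ in one record. It is $\varepsilon$-DP if this holds with $\delta=0$.

An accurate score necessarily depends on its owner's record. The appropriate notion for individual outputs is the following.

**Definition 1.1** (Kearns et al., 2014). A mechanism that sends $\hat y_i$ to person $i$ is *jointly $(\varepsilon,\delta)$-DP* if, for every $j$, the laws of $(\hat y_i)_{i\ne j}$ are $(\varepsilon,\delta)$-close on any two datasets that differ only in record $j$.

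Thus person $j$ is protected even if all the others pool their data and outputs. Throughout, $\varepsilon\in(0,1)$, and $\delta\in(0,1/2]$ in the upper bounds.

We use two standard mechanisms (Dwork and Roth, 2014). If two vectors are within $\Delta$ in $\ell_2$, adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate makes their laws $(\varepsilon,\delta)$-close. If they are within $\Delta$ in $\ell_1$, Laplace noise of scale $\Delta/\varepsilon$ makes their laws $(\varepsilon,0)$-close.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^h}$ for the $h$th moment norm. The standard basis is $(\mathbf e_i)$. The projection onto the coordinates in $J$ is $\Pi_J$, and $\Pi_{-j}=I-\mathbf e_j\mathbf e_j^\top$. The orthogonal group is $\mathcal O(m)$, and $[x]_b$ is $x$ clipped to $[-b,b]$. Unless stated otherwise, $C$ and $c$ are large and small positive absolute constants. They may change from line to line.

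For $Y\in\mathbb R^{n\times m}$, let $\nu_Y$ be the empirical law of its rows, that is, its plot. Errors are measured up to a common rotation:
$$
\operatorname{err}(Y,Y')=\min_{O\in\mathcal O(m)}\frac{\|Y-Y'O\|_F}{\sqrt n},\qquad
\operatorname{err}_W(\nu,Y')=\min_{O\in\mathcal O(m)}W_1(\nu,\nu_{Y'O}),
$$
where $W_1$ is the Wasserstein distance. In Sections 2 and 3, $n=2N$ is even, $m<\min(n,d)$, and $p$ is the smallest even integer with $2^{p-1}\ge n$. Thus $p\asymp\log n$.

## 2 Proposed methods

### 2.1 Scores of generalized spatial ranks

A generalized spatial sign (Raymaekers and Rousseeuw, 2019) is a map $g(x)=\xi(\|x\|)x/\|x\|$. We take $\xi\ge0$, $\xi(0)=0$, $g(0)=0$ and $r:=\sup\xi\in(0,\infty)$. The spherical transformation $g_{sph}$ has $\xi=1$ on $(0,\infty)$, and winsorization has $\xi(x)=\min(x,r)$.

Let $\widetilde X$ be an independent copy of $X$, and let $Z=g_{sph}(X-\widetilde X)$. The multivariate Kendall's tau matrix is $K=\mathbb EZZ^\top$ (Han and Liu, 2018). Let $\phi_1\ge\phi_2\ge\cdots$ be its eigenvalues, and let $U\in\mathbb R^{d\times m}$ contain its $m$ leading eigenvectors. The *population score* of $x$ is
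$$
\rho_g(x)=U^\top\,\mathbb E\,g(x-\widetilde X).
$$
For $g_{sph}$, this is the score of the spatial rank of $x$ (Marden, 1999), which exists without moments. For the identity map, the formula gives the ordinary score $U^\top(x-\mathbb EX)$. Winsorization with a suitable radius reproduces the ordinary score for light-tailed data; see Section 3.3.

### 2.2 Winsorizing the leverages

Let $\mathcal A(\tau)$ be the set of symmetric $N\times N$ matrices whose columns have norm at most $\tau$. Define
$$
\gamma(x)=|x|^{1/2}\frac{x^p}{1+x^p},\qquad \Psi(x)=\int_0^x\frac{\gamma(y)^2}{2y}\,dy .
$$
The function $\gamma^2$ is a smooth threshold. It is negligible for $|x|\le1/2$ and nearly $|x|$ for $|x|\ge2$. For $s\in[0,\infty)^N$, put
$$
A_s=e^{-\operatorname{diag}(s)}A\,e^{-\operatorname{diag}(s)},\qquad \ell_i(A,s)=N\|\gamma(A_s)\mathbf e_i\|^2 .
$$
We call $\ell_i$ the *leverage* of index $i$. Given a level $L\ge1$, let $\hat s$ minimize
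$$
N\operatorname{tr}\Psi(A_s)+L\sum_{i=1}^N\Big(s_i+\frac{s_i^2}{2p}\Big)\quad\text{over }s\in[0,\infty)^N,\tag{2.1}
$$
and define $\mathcal D(A)=\gamma(A_{\hat s})^2$.

**Proposition 2.1.** *Let $A\in\mathcal A(1)$. The first term of (2.1) is convex in $s$, with gradient $-\ell(A,s)$, so the minimizer is unique. It satisfies*
$$
\ell_i(A,\hat s)\le L(1+\hat s_i/p)\le2L,\tag{2.2}
$$
*with equality in the first inequality whenever $\hat s_i>0$.*

So only indices whose leverage reaches $L$ are downweighted. The next theorem is the main technical result. It makes no assumption on the spectrum of $A$.

**Theorem 2.2.** *Let $N^{-1/2}\le\tau\le c/p^3$. If $A,A'\in\mathcal A(\tau)$ agree outside row and column $j$, then*
$$
\|\Pi_{-j}(\mathcal D(A)-\mathcal D(A'))\Pi_{-j}\|_F\le Cp^3L\tau/\sqrt N .
$$

### 2.3 Proposed private scores and plots

Fix public parameters $L\ge1$ and $b\ge t>0$ such that
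$$
\tau:=\frac{b}{t\sqrt N}\le\frac c{p^3}.\tag{2.3}
$$
Partition the pairs of $\{1,\dots,n\}$ into $n-1$ perfect matchings, as in a round-robin tournament. For a dataset $S=(x_1,\dots,x_n)$, compute the following.

1. Fix a matching $\pi$ with pairs $(i_k,i_k')$, $k\le N$. Put $z_k=g_{sph}(x_{i_k}-x_{i_k'})$. Let $A_\pi\in\mathcal A(\tau)$ have zero diagonal and off-diagonal entries $[z_k^\top z_l]_b/(Nt)$.
2. Let $T_\pi\in\mathbb R^{n\times N}$ have $k$th column $r^{-1}\xi(\|x_{i_k}-x_{i_k'}\|)(\mathbf e_{i_k}-\mathbf e_{i_k'})$. Average over the matchings:
$$
M=\frac1{n-1}\sum_\pi\tfrac12T_\pi\mathcal D(A_\pi)T_\pi^\top .
$$
3. Put $\vartheta=\max\{1,\lambda_{m+1}(M)\}$ and $\chi_\vartheta(x)=\min\{1,(x/\vartheta-1)_+\}$. Choose $Y(S)\in\mathbb R^{n\times m}$ with $Y(S)Y(S)^\top=nM\chi_\vartheta(M)^2$.

The matrix $M$ is positive semidefinite, and $M_{ii}\le2L/n$ by (2.2). Hence the rows of $Y(S)$ have norm at most $R:=\sqrt{2L}$.

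The matrix $Y(S)$ is kept secret. Let $O$ be a secret, uniformly distributed element of $\mathcal O(m)$. With a large absolute constant $C_0$, put
$$
\Delta=C_0p^3L^{3/2}\tau,\qquad \sigma=\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon .
$$

*Individual scores.* Person $i$ receives row $i$ of $\widehat Y=Y(S)O+\sigma\Xi$, where $\Xi$ has independent standard normal entries.

*The plot $\hat\nu$.* Divide each side of $[-R,R]^m$ into $k_0=\lceil(R\varepsilon\sqrt n/\Delta)^{1/(m+2)}\rceil$ equal parts. Give each row of $Y(S)O$ mass $1/n$, and spread it over the vertices of its cell with the multilinear interpolation weights. Add Laplace noise of scale $2k_0\sqrt m\,\Delta/(R\varepsilon\sqrt n)$ at every vertex. Publish the nearest probability vector in $\ell_1$.

*The plot $\check\nu$.* For $m\ge2$, Theorem 1.1 of He, Vershynin and Zhu (2023) gives a polynomial-time $\varepsilon$-DP mechanism that approximates the empirical law of $n$ points in $[0,1]^m$, with expected $W_1$ error at most $C_m(n\varepsilon)^{-1/m}$. Clip the rows of $\widehat Y$ to $[-R,R]^m$, apply this mechanism on that cube, and publish the result.

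**Theorem 2.3.** *Assume (2.3). If $S,S'\in(\mathbb R^d)^n$ differ only in record $j$, then*
$$
\min_{O_0\in\mathcal O(m)}\|\Pi_{-j}(Y(S)-Y(S')O_0)\|_F\le\Delta.\tag{2.4}
$$
*Consequently, $\widehat Y$ is jointly $(\varepsilon,\delta)$-DP, $\hat\nu$ is $\varepsilon$-DP, and $\check\nu$ is $(3\varepsilon,e^\varepsilon\delta)$-DP.*

*Remark 2.1.* For fixed $m$, the method takes polynomial time in real arithmetic. The data enter only through pairwise distances, which cost $O(n^2d)$ operations. Program (2.1) is $(L/p)$-strongly convex, and $\ell(A,\cdot)$ is $16pN$-Lipschitz by (A.2) below. Projected gradient descent therefore comes within $n^{-3}$ of $\hat s$ after $O(Np^3)$ eigendecompositions. By (A.2), this changes $\gamma(A_{\hat s})$ by at most $8pn^{-3}$, which is absorbed by the constants in our bounds.

## 3 Statistical efficiency and robustness

### 3.1 Model

Let $X_1,\dots,X_n$ be independent copies of $X$. An adversary who sees them replaces at most $\alpha n$ records, producing $S_\alpha$. We take $\alpha\in[1/n,e^{-2}]$, so the choice $\alpha=1/n$ includes clean data. The target $Y^*$ has rows $\rho_g(X_i)/(r\sqrt t)$, evaluated at the uncorrupted records. For some $c_0,\kappa\ge1$, we assume the following.

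- **(A1)** $\|v^\top Z\|_{L^h}\le c_0\sqrt h\,\|v^\top Z\|_{L^2}$ for all $v\in\mathbb R^d$ and $2\le h\le\log n$.
- **(A2)** $\mathbb E\rho_g(X)\rho_g(X)^\top\succeq6r^2tI_m$, $\ \phi_1\le\kappa t$, and $\phi_{m+1}\le ct$.
- **(A3)** $b\ge21c_0^2\|K\|_F\log n$ and $L\ge60c_0^2m\kappa^2\log(1/\alpha)$.

Condition (A1) concerns a unit vector and requires no moments of $X$. By Jensen's inequality, $\mathbb E\rho_g\rho_g^\top\preceq r^2U^\top KU$. Thus (A2) implies $\phi_m\ge6t$, and places $t$ inside an eigengap. It also shows that a row of $Y^*$ has variance between $6$ and $\kappa$ in every direction. The errors below are therefore relative to the size of the plot.

### 3.2 Error bound under data corruption

**Theorem 3.1.** *Assume (2.3) and (A1)–(A3), and put $u_0=CL^4(\tau+\sqrt\alpha)$. The outputs computed from $S_\alpha$ satisfy*
$$
\begin{aligned}
\big(\mathbb E\operatorname{err}(\widehat Y,Y^*)^2\big)^{1/2}&\le u_0+\sqrt m\,\sigma,\\
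\mathbb E\operatorname{err}_W(\hat\nu,Y^*)&\le u_0+C_mL\,(n\varepsilon^2)^{-1/(2m+4)},\\
\mathbb E\operatorname{err}_W(\check\nu,Y^*)&\le u_0+\sqrt m\,\sigma+C_m\sqrt L\,(n\varepsilon)^{-1/m}\qquad(m\ge2).
\end{aligned}
$$
*Here $C_m$ depends only on $m$.*

The dimension $d$ does not appear. With the smallest admissible $b$, the parameter $\tau$ is of order $\|K\|_F\log n/(\phi_m\sqrt n)$ for fixed $c_0$ and $\kappa$. For the purely private plot, the only term involving $\varepsilon$ does not depend on $\|K\|_F$ either. Some term of order $\sqrt\alpha$ is unavoidable in the first bound, because the loss includes the scores of the replaced records.

### 3.3 Two examples

In both examples, $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$, and $\mu$ is unknown. Constants in this subsection may depend on $m$ and on a fixed $c_1$.

*Model E (elliptical data).* Let $X=\mu+\Sigma^{1/2}V$, where $\Sigma\succ0$ and $V$ is any spherically symmetric vector with $\mathbb P(V=0)=0$. Assume $\lambda_1\le c_1\lambda_m$, $\lambda_{m+1}\le c\lambda_m$ and $\operatorname{tr}\Sigma\ge8\lambda_1\log n$. Take $g=g_{sph}$.

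*Model F (a map observed in noise).* Let $X=\mu+Uf+V$, where $U^\top U=I_m$ and $V\sim N(0,I_d)$ is independent of the centered factor $f$. Assume $\operatorname{Cov}f\succeq\lambda I_m$, where $C\le\lambda\le d/\log n$. Assume also $\|v^\top f\|_{L^h}\le c_1\sqrt{h\lambda}\|v\|$ for all $v$ and $h\ge2$. The law of $f$ is otherwise arbitrary, and may for instance consist of clusters. Put $\Sigma=\operatorname{Cov}X$, and let $g$ be winsorization with radius $r=C\sqrt d$.

**Corollary 3.2.** *In either model, take $t=c\lambda_m/\operatorname{tr}\Sigma$, $b=C\|\Sigma\|_F\log n/\operatorname{tr}\Sigma$ and $L=C\log(1/\alpha)$. Suppose that*
$$
\zeta:=\frac{\|\Sigma\|_F}{\lambda_m\sqrt n}\le\frac{c'}{\log^4n}
$$
*for a small enough constant $c'$. Then*
$$
\begin{aligned}
\big(\mathbb E\operatorname{err}(\widehat Y,Y^*)^2\big)^{1/2}&\lesssim\frac{\zeta\,\log^6n\,\sqrt{\log(1/\delta)}}{\varepsilon}+\sqrt\alpha\log^4\frac1\alpha,\\
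\mathbb E\operatorname{err}_W(\hat\nu,Y^*)&\lesssim\zeta\log^5n+\sqrt\alpha\log^4\frac1\alpha+\frac{\log n}{(n\varepsilon^2)^{1/(2m+4)}} .
\end{aligned}
$$
*In Model F, $\zeta\asymp(1+\sqrt d/\lambda)/\sqrt n$ and $r\sqrt t\asymp\sqrt\lambda$. There the bounds also hold with $\rho_g(X_i)$ replaced by the ordinary scores $U^\top(X_i-\mu)$.*

*Remark 3.1.* The tuning parameters require the orders of magnitude of $\lambda_m$, $\|\Sigma\|_F$ and $\operatorname{tr}\Sigma$, and an upper bound on the contamination. Any choice satisfying (2.3) is private, so a wrong choice affects only accuracy. We do not analyze a data-driven choice. The constants and logarithmic factors have not been optimized and are too large for direct practical use. We also do not claim that the exponent $1/(2m+4)$ is optimal.

## 4 Lower bounds

Let $X_1,\dots,X_n$ be independent $N(0,I_d+\lambda uu^\top)$ vectors, where only the unit vector $u$ is unknown. The standardized scores are $y_i=u^\top X_i/\sqrt{1+\lambda}$. For a mechanism with outputs $\hat y_i$, let $\mathcal R=\sup_u(\mathbb E\operatorname{err}(\hat y,y)^2)^{1/2}$.

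We say that the mechanism *publishes a scoring rule* if it releases a function $\hat\rho:\mathbb R^d\to\mathbb R$ under $(\varepsilon,\delta)$-DP, and $\hat y_i=\hat\rho(X_i)$. This is the billboard model of Hsu et al. (2014). The rule need not be linear.

**Theorem 4.1.** *Let $2\le n\le d$, $1\le\lambda\le\sqrt d$ and $\delta\le c/n$.*

1. *Every mechanism has $\mathcal R\ge c\min\{1,\sqrt d/(\lambda\sqrt n)\}$.*
2. *Every jointly $(\varepsilon,\delta)$-DP mechanism has $\mathcal R\ge c\min\{1,\sqrt d/(\lambda\varepsilon\sqrt n)\}$.*
3. *Every mechanism that publishes a scoring rule has $\mathcal R\ge c\min\{1,d/(\lambda\varepsilon n)\}$.*

If also $\log(1/\delta)\lesssim\log n$, part 2 matches Corollary 3.2 up to a power of $\log n$, including the dependence on $\varepsilon$. When $\lambda$ is too small or $\zeta$ too large for the corollary, the estimator $\hat y=0$ matches it up to such a factor. Part 3 is the benchmark for methods based on directions.

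The sample size $d/\lambda^2$ is also necessary for the plot. This follows from a standard second moment calculation (cf. Perry et al., 2018).

**Proposition 4.2.** *Let $\lambda\ge36$ and $n\le cd/\lambda^2$. Let $X=\sqrt\lambda\,wu+V$, where $V\sim N(0,I_d)$ is independent of $w$. The law of $w$ is either uniform on $\{-1,1\}$, or gives masses $1/4,1/2,1/4$ to $-\sqrt2,0,\sqrt2$. Every estimator of the plot of $(u^\top X_i/\sqrt\lambda)_{i\le n}$, private or not, has $\mathbb E\operatorname{err}_W\ge c$ for some $u$ and one of the two laws.*

## Appendix A. Omitted proofs

We use three known facts. Write $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi[x,x]=\varphi'(x)$.

**(M1)** (Bhatia, 1997, Chapters V and VII.) Let $\varphi\in C^1$, and let $B$ be a differentiable path of symmetric matrices. In an eigenbasis of $B$ with eigenvalues $x_k$, the derivative of $\varphi(B)$ has entries $\varphi[x_k,x_l]\dot B_{kl}$. For Lipschitz $\varphi$, we have $\|\varphi(B)-\varphi(B')\|_F\le\operatorname{Lip}(\varphi)\|B-B'\|_F$.

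**(M2)** (Bhatia et al., 2019.) Call a square matrix $B$ a factor of $G$ if $BB^\top=G$. The least Frobenius distance between factors of $G$ and of $G'$ is a metric $\mathfrak b(G,G')$ on positive semidefinite matrices. For $Y,Y'\in\mathbb R^{n\times m}$,
$$
\mathfrak b(YY^\top,Y'Y'^\top)=\min_{O\in\mathcal O(m)}\|Y-Y'O\|_F .
$$
Indeed, the square of each side equals $\|Y\|_F^2+\|Y'\|_F^2$ minus twice the nuclear norm of $Y^\top Y'$.

**(M3)** (Rudelson's inequality; see Rudelson and Vershynin, 2007.) For at most $N$ vectors $v_i$ in a Hilbert space, independent random signs $\epsilon_i$, and $h\ge\log N\ge2$,
$$
\Big\|\,\big\|\textstyle\sum_i\epsilon_i\,v_i\otimes v_i\big\|\,\Big\|_{L^h}\le C\sqrt h\,\max_i\|v_i\|\,\big\|\textstyle\sum_iv_i\otimes v_i\big\|^{1/2}.
$$

Put $q(x)=\gamma(x)/x$, with $q(0)=0$. Both $\gamma$ and $q$ are $C^1$. Directly from the definitions,
$$
|q|\le1,\qquad |q(x)|\le1/n\ \text{ for }|x|\le\tfrac12,\qquad |q|\le2\gamma+1/n,\qquad |x|\le\max\{1,4\gamma(x)^2\}.
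$$

**Lemma A.1.** *For $\varphi\in\{\gamma,q\}$ and all real $x,y$,*
$$
|\varphi[x,y]|\max(|x|,|y|)\le2p\,(|\varphi(x)|+|\varphi(y)|).\tag{A.1}
$$
*Moreover, the derivative with respect to $s$ in a direction $v$ satisfies*
$$
\|\partial_v\gamma(A_s)\|_F\le8p\,\|v\|\max_i\|\gamma(A_s)\mathbf e_i\|.\tag{A.2}
$$

*Proof.* Differentiation gives $|x\varphi'(x)|\le2p|\varphi(x)|$, which covers $x=y$. If $xy\le0$, then $|x-y|\ge\max(|x|,|y|)$ and (A.1) follows. By parity, it remains to treat $0<y<x$. The ratio of the smaller to the larger of $\varphi(x),\varphi(y)$ is at least $(y/x)^{2p}\ge1-2p(1-y/x)$. This proves (A.1).

Let $V=\operatorname{diag}(v)$, so that $\partial_vA_s=-VA_s-A_sV$. By (M1) and (A.1), the entries of $\partial_v\gamma(A_s)$ in an eigenbasis are bounded by $4p(\gamma(x_k)+\gamma(x_l))|V_{kl}|$. Its norm is therefore at most $8p\|\gamma(A_s)V\|_F$, which gives (A.2). ∎

### Proof of Proposition 2.1

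Since $2x\Psi'(x)=\gamma(x)^2$, we have $\partial_{s_i}\operatorname{tr}\Psi(A_s)=-[\gamma(A_s)^2]_{ii}$. By (M1), the second derivative in the direction $v$ is
$$
\sum_{k,l}(\gamma^2)[x_k,x_l]\,(x_k+x_l)\,V_{kl}^2 ,
$$
where $V=\operatorname{diag}(v)$ is written in an eigenbasis of $A_s$. Every term is nonnegative, because $\gamma^2$ is an increasing function of $x^2$. Hence (2.1) is strongly convex. Its optimality conditions give the first inequality of (2.2) and the equality case.

If $\hat s_i>0$, then $\gamma(x)\le|x|$ gives
$$
1\le\ell_i\le N\|A_{\hat s}\mathbf e_i\|^2\le Ne^{-2\hat s_i}.
$$
Thus $\hat s_i\le p/2$, which proves the second inequality. ∎

We record a consequence. Put $a=\sqrt{L/N}$, $B=A_{\hat s}$, $G=\gamma(B)$ and $Q=q(B)$. Then $G=BQ$, and
$$
\|G\mathbf e_i\|\le\sqrt2a,\qquad\|Q\mathbf e_i\|\le4a,\qquad\|G\|_F^2\le2L,\qquad\|B\|\le8L.\tag{A.3}
$$

### Proof of Theorem 2.2

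Write $\Pi=\Pi_{-j}$. By the triangle inequality, it suffices to treat $A'=\Pi A\Pi$. Let $s$ and $s'$ be the minimizers for $A$ and $A'$. Note that $A'_s$ does not depend on $s_j$.

*Step 1: delete index $j$ with the other weights fixed.* For $w\ge0$, let $B_w=A_{s+w\mathbf e_j}$ and $G_w=\gamma(B_w)$. Then $G_0=G$, and $G_w\to G_\infty:=\gamma(A'_s)=\Pi G_\infty\Pi$. By convexity, the leverage of $j$ is nonincreasing in $w$. Hence $\|q(B_w)\mathbf e_j\|\le4a$ for all $w$. Also $\|B_w\mathbf e_j\|\le e^{-w}\tau$.

Put $P=\mathbf e_j\mathbf e_j^\top$, and let $z$ be the vector $\mathbf e_j$ written in an eigenbasis of $B_w$. We have the identity
$$
\gamma[x,y](x+y)-\gamma(x)-\gamma(y)=2xy\,q[x,y].
$$
By (M1), the matrix $\dot G_w+PG_w+G_wP$ therefore has entries $-2x_kx_l\,q[x_k,x_l]z_kz_l$. By (A.1), these are bounded in absolute value by
$$
4p\big(|q(x_k)z_k|\,|x_lz_l|+|x_kz_k|\,|q(x_l)z_l|\big).
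$$
Since $\Pi P=0$, it follows that $\|\Pi\dot G_w\Pi\|_F\le8p\|q(B_w)\mathbf e_j\|\|B_w\mathbf e_j\|\le32p\tau ae^{-w}$. Integrating over $w$ gives
$$
\|\Pi G\Pi-G_\infty\|_F\le32p\tau a\le a.\tag{A.4}
$$

*Step 2: the other weights change little.* For $i\ne j$, we have $\|G\mathbf e_i\|^2=\|\Pi G\Pi\mathbf e_i\|^2+G_{ij}^2$. Moreover $|G_{ij}|\le\|Q\mathbf e_i\|\|B\mathbf e_j\|\le4a\tau$ and $\sum_iG_{ij}^2\le2a^2$. So the vector $(G_{ij}^2)_i$ has norm at most $6a^2\tau$. Together with (A.3) and (A.4), this gives
$$
\|\Pi(\ell(A,s)-\ell(A',s))\|\le N(6a^2\tau+4a\cdot32p\tau a)\le CpL\tau .
$$
Put $v=\Pi(s-s')$. If $v_i>0$, then (2.2) is an equality for $s_i$ and an inequality for $s_i'$. If $v_i<0$, the roles are reversed. Hence
$$
\frac Lp\|v\|^2\le\langle v,\ell(A,s)-\ell(A',s')\rangle\le\langle v,\ell(A,s)-\ell(A',s)\rangle .
$$
The second inequality holds because $-\ell(A',\cdot)$ is the gradient of a convex function and $\ell_j(A',\cdot)=0$. Thus $\|v\|\le Cp^2\tau$.

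*Step 3: change the weights.* Let $H_w=\gamma(A'_{s-wv})$ for $0\le w\le1$. Then $H_0=G_\infty$ and $H_1^2=\mathcal D(A')$. By (A.4), the columns of $H_0$ have norm at most $3a$. By (A.2),
$$
\|\dot H_w\|_F\le8p\|v\|\,(3a+\|H_w-H_0\|_F).
$$
Grönwall's inequality and $p^3\tau\le c$ give $\|H_1-H_0\|_F\le3a(e^{8p\|v\|}-1)\le Cp^3\tau a$.

Finally, $\Pi G^2\Pi=(\Pi G\Pi)^2+\Pi GPG\Pi$, and the last term has Frobenius norm at most $2a^2$. Both $\Pi G\Pi$ and $H_1$ have operator norm at most $\sqrt{2L}$. Therefore
$$
\|\Pi\mathcal D(A)\Pi-\mathcal D(A')\|_F\le C\sqrt L\,p^3\tau a+2a^2\le Cp^3L\tau/\sqrt N .\qquad∎
$$

### Proof of Theorem 2.3

Write $\Pi=\Pi_{-j}$ and $M_0=\Pi M\Pi$. Primes refer to $S'$.

Each $T_\pi$ has orthogonal columns of norm at most $\sqrt2$. Hence the map $D\mapsto\frac12T_\pi DT_\pi^\top$ does not increase the Frobenius norm. In the matching $\pi$, only the pair $\{j,\pi(j)\}$ changes. By Theorem 2.2, the corresponding summand of $M$ changes by at most $Cp^3L\tau/\sqrt N$ outside the rows and columns $j$ and $\pi(j)$.

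In row and column $\pi(j)$, each entry of the summand changes by at most $4L/n$. Each $i\ne j$ is the partner of $j$ exactly once. After averaging, these changes contribute at most $8L/(n(n-1))$ to each entry of $M_0-M_0'$. Since $\tau\ge N^{-1/2}$,
$$
\|M_0-M_0'\|_F\le Cp^3L\tau/\sqrt n .\tag{A.5}
$$

Let $M_1=M^{1/2}\Pi M^{1/2}$. It has the same eigenvalues as $M_0$, and $\|M-M_1\|_F=M_{jj}\le2L/n$. Weyl's inequality gives $|\vartheta-\vartheta'|\le4L/n+\|M_0-M_0'\|_F$.

Put $f_\vartheta(x)=\sqrt x\chi_\vartheta(x)$. For $\vartheta,\vartheta'\ge1$, the function $\chi_\vartheta$ is 1-Lipschitz, $f_\vartheta$ is 2-Lipschitz, and $|f_\vartheta(x)-f_{\vartheta'}(x)|\le2\sqrt x|\vartheta-\vartheta'|$. The matrix $\Pi M^{1/2}\chi_\vartheta(M)$ is a factor of $\Pi YY^\top\Pi/n$, and $\Pi M^{1/2}\chi_\vartheta(M_1)$ is a factor of $f_\vartheta(M_0)^2$. Since $\operatorname{tr}M\le2L$, (M1) gives
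$$
\mathfrak b\big(\Pi YY^\top\Pi/n,\ f_\vartheta(M_0)^2\big)\le(2L)^{3/2}/n .
$$
The same bound holds for $S'$. Furthermore,
$$
\|f_\vartheta(M_0)-f_{\vartheta'}(M_0')\|_F\le2\|M_0-M_0'\|_F+2\sqrt{2L}\,|\vartheta-\vartheta'| .
$$
Now (A.5), the triangle inequality for $\mathfrak b$, and (M2) prove (2.4).

Let $O_0$ attain the minimum in (2.4). Since $O_0O$ is uniformly distributed, we may run the mechanism with $O$ on $S$ and with $O_0O$ on $S'$. Conditionally on $O$, the rotated score matrices are then within $\Delta$ outside row $j$. The Gaussian mechanism gives joint privacy of $\widehat Y$.

The interpolation weights of two points $y,y'$ are within $k_0\|y-y'\|_1/R$ in $\ell_1$. So the two histograms are within
$$
\frac2n+\frac{k_0\sqrt m\,\Delta}{R\sqrt n}\le\frac{2k_0\sqrt m\,\Delta}{R\sqrt n}
$$
in $\ell_1$. The Laplace mechanism shows that $\hat\nu$ is $\varepsilon$-DP.

For $\check\nu$, replacing row $j$ of $\widehat Y$ by zero changes the probability of any event by a factor of at most $e^\varepsilon$. After this replacement, the output laws on $S$ and $S'$ are $(\varepsilon,\delta)$-close by joint privacy. Chaining the three comparisons gives $(3\varepsilon,e^\varepsilon\delta)$. ∎

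### Proof of Theorem 3.1

We first prove a deterministic lemma. It places no condition on the rows and columns outside $J$ beyond $A\in\mathcal A(1)$.

**Lemma A.2.** *Let $A\in\mathcal A(1)$, $J\subset\{1,\dots,N\}$ and $\beta=|J^c|/N$. Let $F\in\mathbb R^{N\times m}$ have zero rows outside $J$, and put $E=\Pi_JA\Pi_J-FF^\top$. Suppose that $4I\preceq F^\top F\preceq\kappa'I$, that each row of $F$ has squared norm at most $L/(4\kappa'N)$, and that $\|E\|\le1/8$. Then*
$$
\|\mathcal D(A)-FF^\top\|_F\le CL^{5/2}\omega,\qquad\omega:=\|EF\|_F+\sqrt\beta+N^{-1/2}.
$$

*Proof.* The assumptions imply $\kappa'\le L$ and $\|F\|_F^2\le L$. We use the notation of (A.3). Let $W=e^{-\operatorname{diag}(\hat s)}$, $\Lambda=FF^\top$, and $\theta^2=|\{i\in J:\hat s_i>0\}|/N$. Both $\|(I-W)F\|_F$ and $\|(I-W^2)F\|_F$ are at most $\theta\sqrt{L/(4\kappa')}$.

*Few indices of $J$ are downweighted.* Put
$$
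H:=\Pi_JB-W\Lambda W=WEW+B_1,\qquad B_1=\Pi_JB\Pi_{J^c}.
$$
By (A.3), $\|B_1Q\|_F\le32L^{3/2}\sqrt\beta$.

Let $v$ be a unit eigenvector of $B$ with eigenvalue $x$. If $|x|\ge1/2$, substitute $\Pi_Jv=(Hv+W\Lambda Wv)/x$ into $Hv=WEW\Pi_Jv+B_1v$. This gives
$$
\|Hv\|\le\tfrac14\|Hv\|+2\|EW^2\Lambda Wv\|+\|B_1v\| .
$$
If $|x|<1/2$, then $|q(x)|\|Hv\|\le1/n+|q(x)|\|B_1v\|$. Weight by $|q(x)|\le1$ and take the $\ell_2$ norm over an eigenbasis:
$$
\|HQ\|_F\le\tfrac83\|EW^2\Lambda W\|_F+\tfrac43\|B_1Q\|_F+N^{-1/2}.
$$
Since $\|EW^2\Lambda W\|_F\le\sqrt{\kappa'}\|EF\|_F+\theta\sqrt L/16$, we obtain
$$
\|HQ\|_F\le\theta\sqrt L/6+CL^{3/2}\omega .
$$

On the other hand, $HQ=\Pi_JG-W\Lambda WQ$. Every row of $W\Lambda WQ$ has norm at most $a/2$. If $\hat s_i>0$, row $i$ of $G$ has norm at least $a$, by (2.2). Hence $\|HQ\|_F\ge\theta\sqrt L/2$. Comparing the two bounds shows that $\theta\sqrt L$ and $\|HQ\|_F$ are both at most $CL^{3/2}\omega$.

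We also have $\|W\Lambda W-\Lambda\|_F\le\theta\sqrt L$ and $\|\Pi_{J^c}G\|_F\le\sqrt{2L\beta}$. Therefore
$$
\eta:=\|G-\Lambda Q\|_F+\|W\Lambda W-\Lambda\|_F\le CL^{3/2}\omega .
$$

*The signal is retained.* If $\eta>1$, the lemma follows from $\|G^2-\Lambda\|_F\le3L$. Otherwise, every unit $v$ in the column space of $F$ satisfies $v^\top Bv\ge4-\eta-1/8\ge2$. So the $m$ largest eigenvalues of $B$ are at least $2$.

Let $P_1$ project onto their eigenvectors, and let $P_0$ project onto the column space of $F$. The ranks are equal, and $\gamma\ge1$ on $[2,\infty)$. Hence
$$
\|P_0(I-P_1)\|_F=\|(I-P_0)P_1\|_F\le\|(I-P_0)G\|_F\le\eta .
$$
The function $q\gamma$ is bounded by $1$ in absolute value, and is within $1/n$ of $1$ on $[2,\infty)$. Splitting along $P_1$ gives $\|\Lambda(QG-I)\|_F\le L/n+2\kappa'\eta$. The lemma now follows from
$$
G^2-\Lambda=(G-\Lambda Q)G+\Lambda(QG-I).\qquad∎
$$

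**Lemma A.3.** *Let $Z_1,\dots,Z_N$ be i.i.d., with $\log N\ge2$. Let $\Gamma$ be a symmetric kernel with $|\Gamma|\le b$, whose integral operator on $L^2$ of their law has norm $\Gamma_0$. Let $H$ have zero diagonal and off-diagonal entries $\Gamma(Z_k,Z_l)$. With probability at least $1-1/N$,*
$$
\|H\|\le C\big(N\Gamma_0+b\sqrt{N\log N}\big).
$$

*Proof.* Take $h=\log N$. Consider at most $N$ independent vectors $v_i$ of norm at most $D$. Symmetrization and (M3) give a quadratic inequality whose solution is
$$
\Big\|\,\big\|\textstyle\sum_iv_i\otimes v_i\big\|\,\Big\|_{L^h}\le2\big\|\textstyle\sum_i\mathbb Ev_i\otimes v_i\big\|+ChD^2 .\tag{A.6}
$$
The matrix $H$ is four times the average of $\Pi_IH\Pi_{I^c}$ over all subsets $I$. Fix $I$ and condition on $(Z_l)_{l\notin I}$. The rows indexed by $I$ are then independent, with norm at most $b\sqrt N$. Their second moment matrix is the Gram matrix of the functions $\Gamma(\cdot,Z_l)\in L^2$, $l\notin I$.

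These functions are themselves independent, have norm at most $b$, and have a second moment operator of norm $\Gamma_0^2$. Apply (A.6) first to the rows and then to the functions:
$$
\big\|\,\|\Pi_IH\Pi_{I^c}\|^2\big\|_{L^h}\le2N(2N\Gamma_0^2+Chb^2)+Chb^2N .
$$
Minkowski's and Markov's inequalities complete the proof. ∎

*Proof of the theorem.* The main claim is
$$
\big(\mathbb E\operatorname{err}(Y(S_\alpha),Y^*)^2\big)^{1/2}\le CL^4(\tau+\sqrt\alpha).\tag{A.7}
$$
The left side is always at most $3\sqrt L$. So we may assume $L^3(\tau+\sqrt\alpha)\le c$. In particular, $L\alpha\le1/5$ and $L^2\le N/16$. Condition (2.3) also ensures $\log n\ge4$.

*Step 1: truncation.* By (A1) and Minkowski's inequality, $\|Z^\top DZ\|_{L^{h/2}}\le c_0^2h\operatorname{tr}(DK)$ for every $D\succeq0$. Let $Z'$ be an independent copy of $Z$, and let $\Upsilon$ be either $Z^\top Z'$ or $Z^\top(I-UU^\top)Z'$. Conditioning on $Z$ gives $\|\Upsilon\|_{L^h}\le c_0^2h\|K\|_F$. With $h=\log n$, Markov's inequality and (A3) yield
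$$
\mathbb P(|\Upsilon|>b)\le n^{-3},\qquad\mathbb E\,\Upsilon^2\mathbf 1\{|\Upsilon|>b\}\le b^2n^{-3}.\tag{A.8}
$$
Let $\mathcal G=\{z:\|U^\top z\|^2\le Lt/(8\kappa)\}$. Taking $D=UU^\top$ and $h=\log(1/\alpha)$ gives in the same way
$$
\mathbb P(Z\notin\mathcal G)\le\alpha,\qquad\mathbb E\|U^\top Z\|^2\mathbf 1\{Z\notin\mathcal G\}\le Lt\alpha.\tag{A.9}
$$

*Step 2: one matching.* Fix $\pi$. Let $Z_1,\dots,Z_N$ be the spatial signs of the pair differences before corruption. They are independent copies of $Z$. Let $J$ be the set of uncorrupted pairs with $Z_k\in\mathcal G$, so that $\mathbb E\beta\le3\alpha$.

Let $F_0$ have rows $U^\top Z_k/\sqrt{Nt}$. Obtain $F_1$ by zeroing the rows with $Z_k\notin\mathcal G$, and put $F=\Pi_JF_1$. Then
$$
\|F_1\|_F^2\le L,\qquad\|F_1-F\|_F^2\le2L\alpha,\qquad\mathbb E\|F_0-F_1\|_F^2\le L\alpha .
$$
Put $\Gamma(z,z')=[z^\top(I-UU^\top)z']_b$. The unclipped kernel has operator norm $\phi_{m+1}$, so $\Gamma_0\le\phi_{m+1}+bn^{-3/2}$ by (A.8). Let $H$ have zero diagonal and off-diagonal entries $\Gamma(Z_k,Z_l)/(Nt)$.

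Outside an event of probability $CL^2/N$, the following three statements hold.

- For all $k\ne l$, neither $Z_k^\top Z_l$ nor $Z_k^\top(I-UU^\top)Z_l$ exceeds $b$ in absolute value. This follows from (A.8).
- We have $\|H\|\le1/16$. This follows from Lemma A.3, (A2) and (2.3).
- We have $\|F_1^\top F_1-\mathbb EF_1^\top F_1\|_F\le1$. This follows from Chebyshev's inequality.

The eigenvalues of $\mathbb EF_1^\top F_1$ lie in $[6-L\alpha,\kappa]$. So the third statement gives $4I\preceq F^\top F\preceq2\kappa I$. By the first, $E=\Pi_JA_\pi\Pi_J-FF^\top$ equals $\Pi_JH\Pi_J$ minus the diagonal part of $FF^\top$. Hence $\|E\|\le1/8$, and
$$
\|EF\|_F\le\|HF_0\|_F+\|F_0-F\|_F+L^{3/2}/N .
$$

Conditionally on $Z_k$, row $k$ of $HF_0$ is a sum of independent terms. Without clipping, their mean would vanish, because $U^\top K(I-UU^\top)=0$. Bound the variance using $|\Gamma|\le b$, and the mean using (A.8) and the Cauchy–Schwarz inequality:
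$$
\mathbb E\|HF_0\|_F^2\le\frac{b^2m\phi_1}{t^3}\Big(\frac1N+\frac1{n^3}\Big)\le L\tau^2 .
$$
Apply Lemma A.2 with $\kappa'=2\kappa$, and use the bound $3L$ on the exceptional event. We obtain
$$
\mathbb E\|\mathcal D(A_\pi)-FF^\top\|_F^2\le CL^6(\tau^2+\alpha).\tag{A.10}
$$

*Step 3: from pairs to individuals.* Define
$$
\varphi(x,x')=\frac{U^\top g(x-x')}{r\sqrt t}\,\mathbf 1\{g_{sph}(x-x')\in\mathcal G\},\qquad\bar y(x)=\mathbb E\varphi(x,\widetilde X).
$$
Then $\|\varphi\|^2\le L$. Let $T^0_\pi$ be the matrix $T_\pi$ computed before corruption. We have $T_\pi F=T_\pi^0F$ and $\|FF^\top-F_1F_1^\top\|_F\le3L\sqrt\alpha$. The $(i,j)$ entry of $\frac12T^0_\pi F_1F_1^\top T_\pi^{0\top}$ is
$$
n^{-1}\big\langle\varphi(X_i,X_{\pi(i)}),\,\varphi(X_j,X_{\pi(j)})\big\rangle ,
$$
which is at most $L/n$ in absolute value.

Fix $i\ne j$ and condition on $X_i,X_j$. For the $n-2$ matchings with $\pi(i)\ne j$, this entry has mean $n^{-1}\langle\bar y(X_i),\bar y(X_j)\rangle$. Each of these terms is independent of all but at most two of the others. Their average over all matchings therefore differs from this mean by at most $CL^2/n^3$ in mean square. The diagonal entries contribute at most $CL^2/n$ in total.

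Let $\bar Y$ have rows $\bar y(X_i)$, and put $M^*=\bar Y\bar Y^\top/n$. Combining these bounds with (A.10) and Minkowski's inequality over the matchings,
$$
\mathbb E\|M-M^*\|_F^2\le CL^6(\tau^2+\alpha).\tag{A.11}
$$

*Step 4: factorization.* By (A.9) and Jensen's inequality, $\mathbb E\|\bar Y-Y^*\|_F^2/n\le L\alpha$. By (A2), it follows that $\mathbb E\bar y(X)\bar y(X)^\top\succeq(\sqrt6-\sqrt{L\alpha})^2I\succeq4I$. Chebyshev's inequality gives $\lambda_m(M^*)\ge2$, except with probability $L^2/n$.

Suppose that this holds and that $\|M-M^*\|_F\le1$. Then $\vartheta=1$. The 2-Lipschitz function $f_1(x)=\sqrt x\chi_1(x)$ satisfies $f_1(M^*)^2=M^*$. By (M1) and (M2),
$$
\operatorname{err}(Y(S_\alpha),\bar Y)\le\|f_1(M)-f_1(M^*)\|_F\le2\|M-M^*\|_F .
$$
In all cases this error is at most $3\sqrt L$. Now (A.11) and Markov's inequality prove (A.7).

*Step 5: the noise.* The bound for $\widehat Y$ follows from (A.7) and the triangle inequality. Clipping to the cube cannot increase the distance to $Y(S_\alpha)O$, so the bound for $\check\nu$ follows as well.

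For $\hat\nu$, put $z=\Delta/(R\varepsilon\sqrt n)$. Interpolation moves mass by at most $2R\sqrt m/k_0$. The expected $\ell_1$ norm of the noise is $2\sqrt m\,k_0(k_0+1)^mz$, and projecting onto probability vectors at most doubles the $\ell_1$ error. If $z\le1$, the added $W_1$ error is therefore at most
$$
C_mR\,(k_0^{-1}+k_0^{m+1}z)\le C_mRz^{1/(m+2)} .
$$
If $z>1$, the last bound holds by the diameter of the cube. Finally, (2.3) gives $z\le CL/(\varepsilon\sqrt n)$. ∎

### Proof of Corollary 3.2

Suppose that $Z$ has the law of $D/\|D\|$, where for all $v$ and $h\ge2$,
$$
v^\top\Sigma v\le\mathbb E(v^\top D)^2,\qquad\|v^\top D\|_{L^h}^2\lesssim h\,v^\top\Sigma v,\qquad\big\|\,\|D\|^{-2}\big\|_{L^{\log n}}\lesssim1/\operatorname{tr}\Sigma .\tag{A.12}
$$
By the Cauchy–Schwarz inequality, $\|v^\top Z\|_{L^h}^2\lesssim h\,v^\top\Sigma v/\operatorname{tr}\Sigma$ for $h\le\log n$. Minkowski's inequality gives $\|\,\|D\|^2\|_{L^2}\lesssim\operatorname{tr}\Sigma$. Hence also
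$$
v^\top Kv\ge\frac{(\mathbb E(v^\top D)^2)^2}{\mathbb E[(v^\top D)^2\|D\|^2]}\gtrsim\frac{v^\top\Sigma v}{\operatorname{tr}\Sigma}.
$$
So (A.12) implies (A1), and $K\asymp\Sigma/\operatorname{tr}\Sigma$ in the semidefinite order. It remains to check (A.12) and (A2) in each model.

*Model E.* The difference of two independent spherical vectors is spherical, so we may take $D\sim N(0,\Sigma)$. Put $e_0=\operatorname{tr}\Sigma/\lambda_1$. Concavity of the logarithm gives $\mathbb Ee^{-w\|D\|^2}\le(1+2w\lambda_1)^{-e_0/2}$. Integrating against $w^{h-1}/(h-1)!$ with $h=\lceil\log n\rceil$ gives
$$
\mathbb E\|D\|^{-2h}\le\lambda_1^{-h}\prod_{i=1}^h(e_0-2i)^{-1}\le(2/\operatorname{tr}\Sigma)^h .
$$
This proves (A.12).

Take $\mu=0$ and work in an eigenbasis of $\Sigma$. The law of $X$ is invariant under a sign change of any coordinate, so $K$ is diagonal. Since $\lambda_{m+1}\le c\lambda_m$, its leading subspace is spanned by the first $m$ coordinates. By the same symmetry, $\mathbb E\rho_g\rho_g^\top$ is diagonal. For coordinate $k\le m$, exchangeability of $X$ and $\widetilde X$ gives
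$$
\|\rho_g^{(k)}(X)\|_{L^2}\ge\mathbb E\big[Z^{(k)}\operatorname{sign}X^{(k)}\big]=\mathbb E\big[|Z^{(k)}|\,\mathbf 1\{X^{(k)}\widetilde X^{(k)}<0\}\big]\ge\tfrac12\mathbb E|Z^{(k)}| .
$$
The last step holds because changing the sign of $\widetilde X^{(k)}$ from agreement to disagreement with $X^{(k)}$ can only increase $|Z^{(k)}|$. Hölder's inequality and (A1) give
$$
\mathbb E|Z^{(k)}|\ge\|Z^{(k)}\|_{L^2}^3/\|Z^{(k)}\|_{L^4}^2\gtrsim\sqrt{\lambda_m/\operatorname{tr}\Sigma}.
$$
Thus (A2) holds.

*Model F.* Take $D=X-\widetilde X$. Here $\lambda_1\asymp\lambda_m\asymp\lambda$, $\lambda_{m+1}=1$ and $\operatorname{tr}\Sigma\asymp d$. The first two parts of (A.12) follow from the assumptions on $f$. Given the factors, $\|D\|^2/2$ is a noncentral chi-square variable, which stochastically dominates $\chi^2_d$. Since $d\ge C\log n$, the third part follows from the computation above.

The matrix $K$ commutes with all orthogonal maps that fix the column space of $U$ pointwise. So this space is invariant under $K$. It is the leading subspace because $\lambda\ge C$.

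Since $\lambda\log n\le d$, we have $\|\,\|D\|\,\|_{L^{\log n}}\lesssim\sqrt d$. Hence $\mathbb P(\|D\|>r)\le n^{-4}$ for $r=C\sqrt d$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\big\|\,\|\rho_g(X)-U^\top(X-\mu)\|\,\big\|_{L^2}\le\big\|\,\|U^\top D\|\,\big\|_{L^4}\,\mathbb P(\|D\|>r)^{1/4}\lesssim\sqrt\lambda/n .
$$
The hypothesis on $\zeta$ forces $n$ to be large, so $\mathbb E\rho_g\rho_g^\top\succeq\lambda I/2$. This gives (A2). It also gives the statement about ordinary scores, since $1/n\le\zeta$.

In both models, (A3) holds by the choice of $b$ and $L$. We have $\tau\asymp\zeta\log n$ and $L\lesssim\log n$. So (2.3) holds, and Theorem 3.1 gives the result. ∎

### Proof of Theorem 4.1

Let $u$ be uniform on the sphere, and put $W_i=X_i-(u^\top X_i)u$. Given $u$, the variables $y_i\sim N(0,1)$ and $W_i\sim N(0,I-uu^\top)$ are all independent. To remove the sign ambiguity, define
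$$
d_i=|y_i|-|\hat y_i|,\qquad\eta_i^2=\mathbb E\min(1,d_i^2),\qquad\eta^2=\frac1n\sum_i\eta_i^2\le\mathcal R^2 .
$$
Let $f_i=\tanh(y_i)\tanh(d_i)$. For fixed $\hat y_i$, this is a $C^1$ function of $y_i$. With $f_i'$ its derivative,
$$
|f_i|\le\min(1,|d_i|),\qquad f_i'\ge|\tanh y_i|-2\min(1,|d_i|).
$$

*An identity.* Given the data and the outputs, $u$ has density proportional to $\exp(\frac\lambda2\sum_jy_j^2)$. On the sphere, $\nabla y_j=W_j/\sqrt{1+\lambda}$ and $\operatorname{div}W_i=-(d-1)\sqrt{1+\lambda}\,y_i$. Apply the divergence theorem to the vector field $f_iW_i$ times this density, and take expectations:
$$
-\lambda\sum_{j\ne i}\mathbb E\big[f_iy_j\langle W_i,W_j\rangle\big]=\mathbb E\big[f_i'\|W_i\|^2\big]+\mathbb E\Big[f_iy_i\big(\lambda\|W_i\|^2-(1+\lambda)(d-1)\big)\Big].
$$
The variable $\|W_i\|^2$ has mean $d-1$ and $L^2$ norm at most $d$. The factor multiplying $f_i$ in the last term has $L^2$ norm at most $(2\lambda^2d+d^2)^{1/2}\le2d$. With $c_2=\mathbb E|\tanh y_1|$, we obtain
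$$
-\lambda\sum_{j\ne i}\mathbb E\big[f_iy_j\langle W_i,W_j\rangle\big]\ge d\,(c_2/2-4\eta_i).\tag{A.13}
$$
In parts 1 and 2 we may assume $\eta\le c_2/16$. The right side of (A.13) then averages over $i$ to at least $c_2d/4$.

*Part 1.* By the Cauchy–Schwarz inequality, the left side of (A.13) is at most $\lambda\eta_i\sqrt{nd}$. Averaging over $i$ proves the claim.

*Part 2.* Suppose that real variables $T,T'$ are bounded by $D$ in absolute value and have $(\varepsilon,\delta)$-close laws. Integrating the tails of their positive and negative parts gives
$$
\mathbb ET\le\mathbb ET'+2\varepsilon\,\mathbb E|T'|+2\delta D.\tag{A.14}
$$
Let $T_j=-y_j\langle W_j,\sum_{i\ne j}f_iW_i\rangle$. It does not involve $\hat y_j$. Define $T_j'$ by the same formula, but with the outputs obtained after replacing $X_j$ by a conditionally independent copy.

Given $u$ and all the records, $T_j$ and $T_j'$ have $(\varepsilon,\delta)$-close laws. Both are bounded by $|y_j|\sum_{i\ne j}|\langle W_i,W_j\rangle|$, which has mean at most $n\sqrt d$. Given $u$, the pair $(y_j,W_j)$ is independent of the sum appearing in $T_j'$. Thus $\mathbb ET_j'=0$, and
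$$
\mathbb E|T_j'|\le\mathbb E\Big\|\sum_{i\ne j}f_iW_i\Big\|\le C\sqrt d\cdot\sqrt n\,\eta .
$$
Here we used that the Gaussian matrix with columns $W_i$ has expected squared operator norm at most $Cd$ when $n\le d$. Summing (A.13) over $i$ and applying (A.14) conditionally gives
$$
\frac{c_2d}{4\lambda}\le\frac1n\sum_j\mathbb ET_j\le C\varepsilon\eta\sqrt{nd}+2\delta n\sqrt d .
$$
Since $d/\lambda\ge\sqrt d$ and $\delta\le c/n$, the last term can be absorbed into the left side. This proves part 2.

*Part 3.* Following Aliakbarpour et al. (2024), we pass to a fresh record $X_0$, with $\hat y_0=\hat\rho(X_0)$. Define $f_0$ and $\eta_0$ as above. Replacing $X_i$ by $X_0$ in the input shows that $\eta_0^2\le e^\varepsilon\eta_i^2+\delta$ for every $i$. Hence $\eta_0^2\le3\eta^2+\delta$.

Suppose that $\eta_0\le c_2/16$. Apply (A.13) to the sample $X_0,\dots,X_n$ with $i=0$:
$$
\frac{c_2d}{4\lambda}\le\sum_{j=1}^n\mathbb E\big[-y_j\langle W_j,v\rangle\big],\qquad v=\mathbb E[f_0W_0\mid u,\hat\rho].
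$$
Bessel's inequality gives $\|v\|^2\le\mathbb E[f_0^2\mid u,\hat\rho]\le1$. By (A.14) and the same replacement argument as in part 2, each summand is at most $2\varepsilon\eta_0+2\delta\sqrt d$. Absorbing the second term, we get in all cases
$$
\eta_0\ge c_3\min\{1,d/(\lambda\varepsilon n)\}
$$
for an absolute constant $c_3>0$. The minimum is at least $n^{-1/2}$, because $\lambda\le\sqrt d$ and $n\le d$. Taking $c\le c_3^2/2$ ensures $\delta\le\eta_0^2/2$. Hence $\eta\ge\eta_0/\sqrt6$. ∎

### Proof of Proposition 4.2

Let $u$ be uniform on the sphere, and let $P_1,P_2$ be the resulting laws of the sample. Let primes denote independent copies. The likelihood ratio of either law with respect to $N(0,I_d)^{\otimes n}$ has second moment
$$
\mathbb E\exp\Big(\lambda\langle u,u'\rangle\sum_iw_iw_i'\Big)\le\mathbb E\exp\Big(\frac{\lambda^2}{2d}\Big(\sum_iw_iw_i'\Big)^2\Big)\le\Big(1-\frac{4n\lambda^2}d\Big)^{-1/2}.
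$$
We used that $\langle u,u'\rangle$ and $\sum_iw_iw_i'$ are sub-Gaussian with variance proxies $1/d$ and $4n$. For small $c$, the total variation distance between $P_1$ and $P_2$ is therefore at most $1/12$.

The functional $\nu\mapsto\int\min(|y|,1)\,d\nu(y)$ takes values in $[0,1]$, is unchanged by a sign change, and is 1-Lipschitz for $W_1$. At the true plot, its mean is at least $1-\lambda^{-1/2}$ under $P_1$ and at most $1/2+\lambda^{-1/2}$ under $P_2$. These means differ by at least $1/6$. At any estimator, the two means differ by at most $1/12$. Hence the two Bayes risks sum to at least $1/12$. ∎
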